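# Semi-Federated Learning: A Short Proof of the Convergence Bound in the Contractive Regime and a Correction Beyond It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zheng, Ni, Tian, Gündüz, and Quek bounded the optimality gap of semi-federated learning (SemiFL) for a strongly convex, $L$-smooth loss with bounded gradients and learning rate $1/L$. Their proof estimates three gradient errors separately. In this paper, these estimates are replaced by one exact identity, to which the Cauchy-Schwarz inequality is applied once. The bound follows, with smaller constants, whenever its contraction factor $\rho_1$ is at most one. This is the whole range in which the earlier proof is valid. For $\rho_1>1$, the same argument gives the bound with a corrected factor, and a counterexample shows that the uncorrected statement can fail.**

***Index Terms*—Semi-federated learning, convergence analysis, over-the-air computation, inexact gradient descent.**

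## I. Introduction

In semi-federated learning (SemiFL), a base station (BS) takes part in training a model together with its devices [1]. The devices send local gradients for federated learning (FL) and raw samples for centralized learning (CL). The resulting update is inexact, since only part of the data is used and the local gradients are aggregated over a noisy channel. The main theorem of [1] quantifies the effect of these errors on the training loss, and it supplies the objective of the transceiver design in that paper.

The analysis belongs to the theory of inexact gradient descent. The authors of [3] combine a descent inequality with the Polyak-Łojasiewicz (PL) inequality [4], and write the error of a single batch as a weighted sum of sample gradients. The authors of [5] apply this approach to over-the-air FL, with separate errors for device selection and communication. In [1], the error is divided into an FL part, a CL part, and an aggregation part. The journal version [2] keeps this division and the same three intermediate bounds. We know of no other proof of the theorem.

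The statement in [1] places no condition on the contraction factor $\rho_1$. However, its proof needs $\rho_1\le 1$, as its authors record in [2, Remark 1]. The contributions of the present paper are the following:

- We give a short, self-contained proof of [1, Theorem 1], under its assumptions, for all $\rho_1\le1$. Apart from noise, the whole error is one linear combination of sample gradients and normalized local gradients. The total energy of the first family is bounded by assumption, and that of the second is fixed by the normalization. Hence the three errors need no separate treatment.
- We show that the statement without any condition on $\rho_1$ is false. For $\rho_1>1$, our proof gives the bound with a corrected factor.
- The same proof divides the misalignment term by four and the noise term by two. For disjoint FL and CL batches, it also at least halves the sampling constant.

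The simplification lies in the error estimate, which makes up most of the earlier proof. The passage from that estimate to convergence is standard and follows [3, Secs. 2 and 3.1]. Expressing a sampling error through a centered indicator is also classical in survey statistics; see, e.g., [6].

## II. System Model

We recall the part of the model of [1] on which the theorem depends. There are $K$ devices, whose local datasets partition a set $\mathcal D$ of $N$ samples. With $f_n$ the loss of sample $n$, the global loss is

$$F(\mathbf w)=\frac1N\sum_{n\in\mathcal D}f_n(\mathbf w),\qquad \mathbf w\in\mathbb R^Q. \tag{1}$$

Let $\mathbf w_t$ be the model in round $t$, and let $\mathbf g_{t,n}=\nabla f_n(\mathbf w_t)$. Device $k$ averages these gradients over $N_{f,k}$ of its samples to obtain $\mathbf g^f_{t,k}$. The union of these batches is denoted by $\mathcal D_{f,t}$ and has size $N_f=\sum_kN_{f,k}$. The BS decodes a batch $\mathcal D_{c,t}\subseteq\mathcal D$ of $N_c$ samples and averages their gradients to obtain $\mathbf g^c_t$. The batches may be selected by any rule, and $\mathcal D_{f,t}$ may overlap $\mathcal D_{c,t}$.

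The $KQ$ entries of the local gradients have empirical mean $\bar g_t$ and empirical variance

$$\sigma_t^2=\frac1{KQ}\sum_{k=1}^K\|\mathbf g^f_{t,k}-\bar g_t\mathbf 1\|^2=\frac1{KQ}\sum_{k=1}^K\|\mathbf g^f_{t,k}\|^2-\bar g_t^2, \tag{2}$$

where $\mathbf 1$ is the all-ones vector. The normalized gradients $\tilde{\mathbf g}_{t,k}$ are defined by

$$\mathbf g^f_{t,k}=\bar g_t\mathbf 1+\sigma_t\tilde{\mathbf g}_{t,k}, \tag{3}$$

and are set to zero if $\sigma_t=0$.

Device $k$ has transmit coefficient $p_{t,f,k}$ and channel $\mathbf h_{t,k}$, and the BS uses the beamformer $\mathbf b_t$. As in the analysis of [1], these quantities are regarded as given. With $c_{t,k}=p_{t,f,k}\mathbf b_t^{\mathrm H}\mathbf h_{t,k}$, aggregation and de-normalization produce

$$\hat{\mathbf g}^f_t=\bar g_t\mathbf 1+\sigma_t\,\mathrm{Re}\Big\{\sum_{k=1}^K\frac{N_{f,k}}{N_f}c_{t,k}\tilde{\mathbf g}_{t,k}+\mathbf z_t\Big\}. \tag{4}$$

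The noise $\mathbf z_t\sim\mathcal{CN}(\mathbf 0,\sigma^2\|\mathbf b_t\|^2\mathbf I_Q)$ is independent of the current model and batches. The real part keeps the model in $\mathbb R^Q$. It is implicit in [1] and is written out in the later work [7].

Putting $M=N_f+N_c$, the update with learning rate $\eta$ is

$$\mathbf w_{t+1}=\mathbf w_t-\eta\hat{\mathbf g}_t,\qquad \hat{\mathbf g}_t=\frac{N_f\hat{\mathbf g}^f_t+N_c\mathbf g^c_t}{M}. \tag{5}$$

## III. Convergence Analysis

### A. Convergence Upper Bound

We use the three assumptions of [1]. The theorem there refers to four, but only three are stated, and [2] refers to these three.

**Assumption 1** ($\mu$-strong convexity)**.** *There is $\mu>0$ such that, for all $\mathbf w,\mathbf w'\in\mathbb R^Q$,*

$$F(\mathbf w)\ge F(\mathbf w')+(\mathbf w-\mathbf w')^{\mathrm T}\nabla F(\mathbf w')+\frac\mu2\|\mathbf w-\mathbf w'\|^2. \tag{6}$$

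**Assumption 2** ($L$-smoothness)**.** *There is $L>0$ such that, for all $\mathbf w,\mathbf w'\in\mathbb R^Q$,*

$$F(\mathbf w)\le F(\mathbf w')+(\mathbf w-\mathbf w')^{\mathrm T}\nabla F(\mathbf w')+\frac L2\|\mathbf w-\mathbf w'\|^2. \tag{7}$$

**Assumption 3** (Gradient bounds)**.** *There are $G^2\ge0$, $\xi_1\ge0$, and $\xi_2>0$ such that, in each of the $T$ rounds and for all $k$ and $n$,*

$$\mathbb E\big[\|\mathbf g^f_{t,k}\|^2\big]\le G^2,\qquad \|\mathbf g_{t,n}\|^2\le\xi_1+\xi_2\|\nabla F(\mathbf w_t)\|^2. \tag{8}$$

Let $\mathbf w^*$ minimize $F$, and let $\Delta_t=F(\mathbf w_t)-F(\mathbf w^*)$. We abbreviate

$$S=N_f(N-N_f)+N_c(N-N_c),\qquad \kappa=\frac{4\xi_2S}{M^2},\qquad V_t=\sum_{k=1}^KN_{f,k}^2|1-c_{t,k}|^2. \tag{9}$$

The constants in [1, (18)–(20)] then read

$$\rho_1=1-\frac\mu L(1-\kappa),\qquad \rho_2=\frac{2\xi_1S}{LM^2},\qquad \varphi_t=\frac{G^2\big(4KV_t+N_f^2\sigma^2\|\mathbf b_t\|^2\big)}{LM^2}. \tag{10}$$

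In particular, $\rho_1\le1$ if and only if $\kappa\le1$.

**Theorem 1** (Convergence upper bound)**.** *Let Assumptions 1–3 hold and let $\eta=1/L$. If $\rho_1\le1$, then*

$$\mathbb E[\Delta_{T+1}]\le\rho_1^T\,\mathbb E[\Delta_1]+\rho_2\frac{1-\rho_1^T}{1-\rho_1}+\sum_{t=1}^T\rho_1^{T-t}\varphi_t, \tag{11}$$

*where the quotient means $T$ when $\rho_1=1$. If $\rho_1>1$, then (11) holds with $\kappa$ in place of $\rho_1$.*

*Proof:* See Appendix A. □

Inequality (11) is exactly [1, (17)]. Section IV shows that it cannot be asserted for all $\rho_1>1$. The proof also yields the following improvement.

**Corollary 1** (Smaller constants)**.** *Theorem 1 remains true with $\varphi_t$ replaced by*

$$\psi_t=\frac{G^2\big(KV_t+\frac12N_f^2\sigma^2\|\mathbf b_t\|^2\big)}{LM^2}. \tag{12}$$

*If $\mathcal D_{f,t}\cap\mathcal D_{c,t}=\varnothing$ in every round, one may also replace $S$ by $M(N-M)/2\le S/2$ in the definitions of $\kappa$, $\rho_1$, and $\rho_2$.*

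*Proof:* See Appendix B. □

For disjoint batches, the sampling terms thus depend on the batch sizes only through $(N-M)/M$. This ratio appears in [2, Theorem 2] for pure FL.

### B. Comparison With the Earlier Proof

The proof in [1, Appendix A] estimates the square of a sum seven times. In the numbering of [1], it does so:

- twice in (32), to separate the three errors;
- once in each of (33) and (34), for the two batches;
- twice in (35), to separate the devices and then to separate each local gradient from $\bar g_t$;
- once after (35), to bound $|\bar g_t|^2$.

Appendix A uses two such estimates, namely (14) and (15). For disjoint batches, the second can be replaced by an identity. The mean $\bar g_t$ cancels and is never estimated. Separating the local gradients from this mean is what introduces the factor four in front of $KV_t$ in (10).

## IV. Numerical Counterexample

We show that Assumptions 1–3 alone do not imply (11). The example has convex sample losses and uniformly random, disjoint batches.

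Take $T=K=1$, $Q=2$, $N=10$, and $N_f=N_c=1$. For $\mathbf w=(x,y)$ and $\mu=1/2000$, let

$$f_1(\mathbf w)=5x^2+\frac\mu2y^2,\qquad f_n(\mathbf w)=\frac\mu2y^2\quad(2\le n\le10).$$

Then $F(\mathbf w)=(x^2+\mu y^2)/2$ satisfies Assumptions 1 and 2 with $L=1$. Start from $\mathbf w_1=(1,1)$, and draw two distinct samples uniformly at random, one for FL and one for CL. Assumption 3 holds with $\xi_1=0$, $\xi_2=100$, and $G^2=100$, since $\mathbb E[\|\mathbf g^f_{1,1}\|^2]=10+\mu^2$.

Use one receive antenna, set the transmit coefficient, channel, and beamformer to $1$, and let $\sigma^2=0.01$. Then $S=18$, $\kappa=1800$, $\rho_1=1.8995$, $\rho_2=0$, and $\varphi_1=0.25$. The right-hand side of (11) is

$$1.8995\times0.50025+0.25<1.21.$$

Sample $1$ is drawn with probability $1/5$. Without noise, the first coordinate of $\mathbf w_2$ is $-4$ in that event and $1$ otherwise. The noise has zero mean given the batches, so it can only increase the second moment. Therefore

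$$\mathbb E[\Delta_2]\ge\frac12\Big(\frac{16}5+\frac45\Big)=2,$$

and (11) fails.

## V. Conclusion

One identity for the full gradient error reduces the convergence analysis of SemiFL to a Cauchy-Schwarz estimate and the standard descent argument. Under Assumptions 1–3 with $\eta=1/L$, this proves the bound of [1] with smaller constants for $\rho_1\le1$. For $\rho_1>1$, the original bound can fail, and it holds once $\rho_1$ is replaced by $\kappa$.

## Appendix A: Proof of Theorem 1

Fix a round $t$, condition on $\mathbf w_t$ and the batches, and let $\mathbb E_{\mathbf z}$ denote expectation over the noise. Write $\nabla F=\nabla F(\mathbf w_t)$ and $B=\xi_1+\xi_2\|\nabla F\|^2$.

Let $\mathbf u^f,\mathbf u^c\in\mathbb R^N$ be the indicator vectors of $\mathcal D_{f,t}$ and $\mathcal D_{c,t}$, with their means $N_f/N$ and $N_c/N$ subtracted from every entry. Put $\mathbf u=\mathbf u^f+\mathbf u^c$ and $v_k=N_{f,k}(\mathrm{Re}\,c_{t,k}-1)$. Since $\sum_kN_{f,k}\mathbf g^f_{t,k}=\sum_{n\in\mathcal D_{f,t}}\mathbf g_{t,n}$, equations (3)–(5) give

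$$M(\hat{\mathbf g}_t-\nabla F)=\underbrace{\sum_{n\in\mathcal D}u_n\mathbf g_{t,n}+\sigma_t\sum_{k=1}^Kv_k\tilde{\mathbf g}_{t,k}}_{\mathbf r}+N_f\sigma_t\,\mathrm{Re}\,\mathbf z_t. \tag{13}$$

We have $\sum_n\|\mathbf g_{t,n}\|^2\le NB$ by (8), and $\sum_k\|\tilde{\mathbf g}_{t,k}\|^2\le KQ$ by (2) and (3). Thus the squared norms of the $N+K$ vectors $\mathbf g_{t,n}/\sqrt{NB}$ and $\tilde{\mathbf g}_{t,k}/\sqrt{KQ}$ sum to at most $2$, where $\mathbf 0/0$ is read as $\mathbf 0$. Applying the Cauchy-Schwarz inequality $\|\sum_ja_j\mathbf x_j\|^2\le(\sum_ja_j^2)(\sum_j\|\mathbf x_j\|^2)$ to these vectors yields

$$\|\mathbf r\|^2\le2\big(NB\|\mathbf u\|^2+KQ\sigma_t^2\|\mathbf v\|^2\big). \tag{14}$$

Here $\|\mathbf v\|^2\le V_t$. The centered indicator of a set of size $m$ has squared norm $m(N-m)/N$, so

$$N\|\mathbf u\|^2\le2N\big(\|\mathbf u^f\|^2+\|\mathbf u^c\|^2\big)=2S. \tag{15}$$

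The noise in (13) has zero mean, and $\mathbb E\|\mathrm{Re}\,\mathbf z_t\|^2\le Q\sigma^2\|\mathbf b_t\|^2$. Hence

$$M^2\,\mathbb E_{\mathbf z}\|\hat{\mathbf g}_t-\nabla F\|^2\le4SB+Q\sigma_t^2R_t,\qquad R_t=2KV_t+N_f^2\sigma^2\|\mathbf b_t\|^2. \tag{16}$$

By (7) with $\eta=1/L$, followed by (16),

$$\begin{aligned}\mathbb E_{\mathbf z}[\Delta_{t+1}]&\le\Delta_t+\frac{\mathbb E_{\mathbf z}\|\hat{\mathbf g}_t-\nabla F\|^2-\|\nabla F\|^2}{2L}\\&\le\Delta_t-\frac{1-\kappa}{2L}\|\nabla F\|^2+\rho_2+\frac{Q\sigma_t^2R_t}{2LM^2}.\end{aligned} \tag{17}$$

Minimizing both sides of (6) and of (7) over $\mathbf w$, with $\mathbf w'=\mathbf w_t$, gives $2\mu\Delta_t\le\|\nabla F\|^2\le2L\Delta_t$. The first two terms in the last line of (17) therefore sum to at most $\rho\Delta_t$, where $\rho=\rho_1$ if $\kappa\le1$ and $\rho=\kappa$ if $\kappa>1$. In both cases $\rho\ge0$, because (6) and (7) force $\mu\le L$.

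Finally, $\mathbb E[Q\sigma_t^2]\le G^2$ by (2) and (8). Taking expectations in (17), we obtain

$$\mathbb E[\Delta_{t+1}]\le\rho\,\mathbb E[\Delta_t]+\rho_2+\frac{G^2R_t}{2LM^2}. \tag{18}$$

The last term is at most $\varphi_t$. Iterating (18) over $t=1,\dots,T$ proves both assertions. □

## Appendix B: Proof of Corollary 1

The last term of (18) equals $\psi_t$, which proves the first claim. If the batches are disjoint, then $\mathbf u$ is itself the centered indicator of a set of size $M$. Thus (15) can be replaced by $N\|\mathbf u\|^2=M(N-M)$, and (15) is the only step at which $S$ enters the proof. Since $M(N-M)=S-2N_fN_c\le S$, the second claim follows. □
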